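# A Sharp Gain Threshold for Single-Input RISE Control, Made Global by a Narrow Performance Funnel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the gain threshold for asymptotic tracking when a robust integral of the sign of the error (RISE) controller acts on the barrier-transformed error of prescribed performance control. The plants are single-input, high-order nonlinear systems for which, near the reference, the first two time derivatives of the ideal input are bounded by $L$ and $M$. Let $\beta$ be the sign gain, $\rho_\infty$ the final funnel width, and $a$ the worst-case damping of the loop. The threshold is
$$a^*=\frac{M(2\beta^2+2\beta L-L^2)}{2(\beta-L)(\beta+L)^2}$$
for $\beta>L$, and $a^*=\infty$ otherwise. If $a<a^*$, some linear plant in the class fails to track. If $a>a^*$, tracking is locally stable for every plant in the class once the funnel has contracted. If, in addition, the funnel is sufficiently narrow and $a-a^*$ exceeds a constant multiple of $\sqrt{\rho_\infty}$, then every solution starting in the funnel converges, and the worst-case decay rate of the filtered error is exactly $\frac23(a-a^*)$. For $\beta>L$, a bound on one more derivative lowers the threshold to zero.

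## I. Introduction

Prescribed performance control (PPC) [1] and funnel control [2] keep the tracking error of an uncertain system inside an envelope chosen by the designer. RISE control [3] drives the error to zero with a continuous input. Gkesoulis, Verginis, Karras and Bechlioulis [4] recently combined the two by applying the RISE law to the barrier-transformed error. In their analysis the barrier provides confinement, and sufficiently large RISE gains provide convergence. Their design raises a question: how much of the convergence can the funnel provide, and exactly how much gain is still needed?

Asymptotic tracking in a funnel has also been obtained with vanishing funnels [5], internal models [6], and barrier integral control [7]. For RISE, the standard condition on the sign gain is
$$\beta>L+M/\alpha, \tag{1}$$
together with a sufficiently large proportional gain. Here $\alpha$ is the ratio of the integral gain to the proportional gain. Condition (1) goes back to [3] and is the one used in [4]. Conditions of the same form underlie the exponential stability result of [8] and the recent output feedback design of [9].

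These conditions are only sufficient. Moreover, the lower bound on the proportional gain in [4] involves a Lipschitz constant over a set that depends on the gains and the initial state. Exact gain conditions are known for the super-twisting algorithm [10] and for certain PI and PID problems [11]. To our knowledge, none has been given for RISE control, with or without a funnel.

We show that the deciding quantity is the damping $a$ defined in (7), which grows like the proportional gain divided by the funnel width. Its critical value is
$$a^*=c\!\left(\frac L\beta\right)\frac{M}{\beta-L},\qquad c(\theta)=\frac{2+2\theta-\theta^2}{2(1+\theta)^2}, \tag{2}$$
with $a^*=\infty$ for $\beta\le L$. The factor $c$ decreases from $1$ to $3/8$ on $[0,1]$, and $\alpha$ does not appear. For the single-input class of Section III, the contributions are as follows.

- For $a>a^*$, tracking is locally stable in a funnel of any final width, once the funnel has contracted. In a sufficiently narrow funnel, a margin of order $\sqrt{\rho_\infty}$ above $a^*$ gives exponential convergence from every initial state in the funnel (Theorem 1).
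- For $a<a^*$, tracking fails for a linear plant with an admissible disturbance. The same construction shows that the rate in Theorem 1 is optimal (Theorem 2).
- If $\beta>L$ and one more derivative is bounded, the threshold is zero. We then find the decay rate and the exponentially growing switching count of each convergent solution whose filtered error does not eventually vanish (Theorem 3).

The proofs use the classical method of averaging [12]. Fast switching in relay systems was studied in [13], [14]. In particular, [14] describes small chattering motions of time-invariant linear relay systems on bounded time intervals, and the factor $1/3$ in Theorem 3 already appears there. The nonsmooth part of our energy function is the P-function of [8], [9], and a corrector similar to that of Lemma 4 is used in [9] to handle an observer error. The new steps are to optimize over disturbances that resonate with the switching, and to show that the barrier forces every solution into the region where averaging is valid.

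Section II fixes notation and Section III states the problem. Section IV contains the results and proofs, Section V gives examples, and Section VI concludes.

## II. Preliminaries

The Euclidean norm is $\|\cdot\|$, and $\operatorname{sat}(x)=\max\{-1,\min\{1,x\}\}$. We write $F_1\asymp F_2$ if $F_1/F_2$ lies between two positive constants for all large $t$.

Solutions are understood in the sense of Filippov, so that $\operatorname{sgn}0$ stands for $[-1,1]$. They exist locally and can be continued while they remain in a compact subset of the domain [15]. Relations between derivatives hold almost everywhere (a.e.). Recall that the derivative of an absolutely continuous function vanishes a.e. on each of its level sets. We also use Barbalat's lemma: if a function has a finite limit and a uniformly continuous derivative, then the derivative tends to zero.

## III. Problem Formulation

Consider the system
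$$\dot x_i=x_{i+1}\quad(1\le i<n),\qquad \dot x_n=f(x,t)+g(x,t)u, \tag{3}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R$. The output $x_1$ is to track a given reference $y_d$. We adopt the hypotheses of [4].

**Assumption 1.** The functions $f,g$ are $C^2$. They and their partial derivatives up to order two are bounded, uniformly in $t\ge0$, for $x$ in any compact set. Moreover, $\inf g>0$, and $y_d\in C^{n+2}$ is bounded together with its derivatives up to order $n+2$.

Let $e_i=x_i-y_d^{(i-1)}$ and $e=(e_1,\dots,e_n)$. For a fixed $\lambda>0$, the filtered errors $\eta_i=(\mathrm d/\mathrm dt+\lambda)^{i-1}e_1$, $1\le i\le n$, are linear coordinates for $e$. Write $\eta=\eta_n$ and $\zeta=(\eta_1,\dots,\eta_{n-1})$, with $\zeta$ absent if $n=1$. Then
$$\dot\zeta=A\zeta+B\eta,\qquad \dot\eta=G(\zeta,\eta,t)\big(u-U(\zeta,\eta,t)\big), \tag{4}$$
where all eigenvalues of $A$ equal $-\lambda$. The functions $G$ and $U$ are $g$ and $(y_d^{(n)}-f-\Lambda)/g$ expressed in the new coordinates, with $\Lambda=\sum_{j=1}^{n-1}\binom{n-1}{j}\lambda^je_{n-j+1}$. The ideal input is $u_d(t)=U(0,0,t)$, and we put $g_d(t)=G(0,0,t)$.

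A *funnel* is a nonincreasing $C^1$ function $\rho$ with bounded derivative and limit $\rho_\infty>0$. The controller is
$$\varepsilon=\operatorname{artanh}\frac{\eta}{\rho(t)},\qquad u=-\kappa\varepsilon-\sigma,\qquad \dot\sigma=\alpha\kappa\varepsilon+\beta\operatorname{sgn}\eta, \tag{5}$$
with $\kappa,\alpha,\beta>0$. Solutions start at any $t_0\ge0$ with $|\eta(t_0)|<\rho(t_0)$ and arbitrary $\sigma(t_0)$. The law of [4] has $\kappa=k_1+1$, $\beta=k_2$ and $\sigma(0)=-\kappa\varepsilon(0)$. We drop the restriction $\kappa>1$, which depends on the unit chosen for $u$.

Fix $g_0,L,M,r>0$, $\ell\in\mathbb R$ and $D\ge\max\{g_0,L,M,|\ell|/g_0\}$. The class $\mathcal P$ consists of the plants that satisfy Assumption 1 and the following bounds.

**Assumption 2.** On the tube $\|\zeta\|+|\eta|\le r$, $t\ge0$,
$$G\ge g_0,\qquad G\,\partial_\eta U\ge-\ell,\qquad |\partial_tU|\le L,\qquad |\partial_t^2U|\le M. \tag{6}$$
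On the same tube, $G$ and all first and second partial derivatives of $G$ and $U$ are bounded in absolute value by $D$.

Every plant satisfying Assumption 1 belongs to such a class. The worst-case damping is
$$a=\frac{\kappa g_0}{\rho_\infty}-\ell. \tag{7}$$
The problem is to find the gains and funnels for which $e_1\to0$ for every plant in $\mathcal P$.

## IV. Main Results

### A. Closed-loop error dynamics

Along a solution, define
$$\begin{aligned}
\gamma&=G(\zeta,\eta,t),& z&=-\sigma-U(\zeta,0,t),\\
w&=-\tfrac{\mathrm d}{\mathrm dt}U(\zeta(t),0,t),\quad& b&=\gamma\Big(\frac{\kappa\varepsilon}{\eta}+\int_0^1\partial_\eta U(\zeta,\tau\eta,t)\,\mathrm d\tau\Big),
\end{aligned} \tag{8}$$
where $\varepsilon/\eta=1/\rho$ at $\eta=0$. Equations (4) and (5) become the relay oscillator
$$\dot\eta=\gamma z-b\eta,\qquad \dot z=w-\beta\operatorname{sgn}\eta-\alpha\kappa\varepsilon. \tag{9}$$
We measure the distance from exact tracking, $(e,\sigma)=(0,-u_d)$, by
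$$\delta=\|\zeta\|+|\eta|^{1/2}+|z|.$$

Funnel invariance is proved in [4] by an argument that takes $\kappa>\alpha\sup\rho/\inf g$. Since we need small $\kappa$, we give a different proof.

**Lemma 1.** *Under Assumption 1 and for all positive gains, every solution exists for all $t\ge t_0$, and $x,u,\sigma,\varepsilon,b$ are bounded. If $e_1\to0$, then $\delta\to0$.*

*Proof.* On the maximal interval $|\eta|<\rho(0)$, so $\zeta$ and $x$ are bounded. We have
$$\dot\varepsilon=\cosh^2\!\varepsilon\;\frac{\gamma}{\rho}\,(u-F),\qquad F=U+\frac{\dot\rho\,\eta}{\rho\gamma},$$
with $|F|\le\bar F$ and $\gamma/\rho\ge\underline g>0$ for suitable constants. Since $\cosh^2\varepsilon\ge\max\{1,|\varepsilon|\}$, whenever $|u|>\bar F$,
$$\tfrac{\mathrm d}{\mathrm dt}|u|\le\cosh^2\!\varepsilon\,\big(-\kappa\underline g\,(|u|-\bar F)+\alpha\kappa+\beta\big).$$
Thus $u$ is bounded. The equation $\dot\sigma=-\alpha\sigma-\alpha u+\beta\operatorname{sgn}\eta$ then bounds $\sigma$, and hence $\varepsilon$ and $b$. The solution is therefore global.

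If $e_1\to0$, repeated use of Barbalat's lemma gives $e\to0$. In (9), $\gamma z$ is Lipschitz, while $b\eta$ is continuous and tends to zero. Barbalat's lemma gives $\dot\eta\to0$, and so $z\to0$. ∎

Until the end of Section IV-C, assume that $\beta>L$ and that the plant is in $\mathcal P$. Constants denoted by $C$, or implied by $O(\cdot)$, depend only on $n,\lambda,\alpha,\beta$ and the constants of the class, unless stated otherwise. In particular, they do not depend on $\kappa$, on $\rho$, or on the solution.

Since $\varepsilon/\eta\ge1/\rho$, Assumption 2 gives, in the tube,
$$|w|\le L+C(\|\zeta\|+|\eta|),\qquad b\ge\frac{\kappa g_0}{\rho(t)}-\ell-C|\eta|,\qquad |\kappa\varepsilon|\le C(1+|b|)|\eta|. \tag{10}$$
Put $L_1=(L+\beta)/2$. Fix $\delta_0\in(0,\min\{1,r\}]$ such that $\|\zeta\|+|\eta|\le\delta_0$ implies $|w|\le L_1$.

The next lemma shows that confining the error also confines the integrator, whatever its initial value.

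**Lemma 2.** *Suppose that $b\ge0$, $\|\zeta\|+|\eta|\le\delta_0$ and $|\eta|\le\bar\eta\le1$ on $[t_1,\infty)$. Then $z$ has a zero $t_2\ge t_1$, and $|z|\le C\sqrt{\bar\eta}$ on $[t_2,\infty)$.*

*Proof.* By symmetry, it suffices to consider an interval on which $z>0$. At each of its points with $\eta\le0$, we have $\dot\eta=\gamma z+b|\eta|>0$. Apart from at most one point, the interval thus consists of a first part on which $\eta$ is negative and increasing, and a second part on which $\eta>0$. Either part may be empty.

On the second part, $\dot z\le-(\beta-L_1)$. On the first part, (10) gives $0<\dot z\le C(1+b|\eta|)$, so
$$\tfrac{\mathrm d}{\mathrm dt}\big(z-\ln(1+z)\big)=\frac{z\dot z}{1+z}\le C(z+b|\eta|)\le C\dot\eta.$$
An unbounded second part would give $z\to-\infty$. An unbounded first part would give $\eta\to+\infty$, because $z$ increases there. Hence $z$ has a zero $t_2$.

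After $t_2$, every maximal interval of positivity starts at a zero of $z$. On such an interval $z-\ln(1+z)\le C\bar\eta$, which implies $z\le C\sqrt{\bar\eta}$. ∎

### B. Averaging over a switching cycle

Consider a time interval on which $\delta\le\delta_0$. The energy
$$V=\tfrac12\gamma z^2+\beta|\eta|-w\eta \tag{11}$$
lies between $C^{-1}(z^2+|\eta|)$ and $C(z^2+|\eta|)$. By (9),
$$\dot V=\tfrac12\dot\gamma z^2-\dot w\eta-b(\beta|\eta|-w\eta)-\alpha\gamma z\,\kappa\varepsilon. \tag{12}$$
This also holds a.e. on $\{\eta=0\}$, where $\dot\eta=z=0$ a.e. and both sides vanish.

Let $\mu=\dot g_d/g_d$, which is bounded and Lipschitz with constant $C$. The chain rule, (4) and (9) give
$$\dot\gamma/\gamma=\mu(t)+O(\delta+|b\eta|),\qquad \dot w=-\partial_t^2U(\zeta,0,t)+O(\delta+|b\eta|). \tag{13}$$
Since $b$ is bounded along each solution, $|\dot V|$ is at most a solution-dependent multiple of $V$. On the interval, $V$ therefore vanishes either identically or nowhere. In the latter case, set
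$$X=\eta/V,\qquad Q=\beta|X|-wX\in[0,1],\qquad E=\delta(1+|b|Q).$$
Then $|\eta|\le CVQ$ and $V\le C\delta^2$. Consequently $|\kappa\varepsilon|\le CV(1+|b|Q)$, and the errors in (13) are $O(E)$. Dividing (12) by $V$ yields
$$\dot V/V=\mu(1-Q)-\dot wX-bQ+O(E). \tag{14}$$

For $|w|<\beta$ and $s=\pm1$, let $p_s=\beta-sw$. The cycle average of a function $h(X,w,t)$, at fixed $w$ and $t$, is
$$\langle h\rangle=\sum_{s=\pm1}\frac{\beta+sw}{2\beta}\int_0^1h\Big(\frac{s(1-\tau^2)}{p_s},w,t\Big)\mathrm d\tau. \tag{15}$$
The two weights sum to one and are proportional to $1/p_s$. Thus (15) defines a probability law for $X$, and this law has no atoms.

**Lemma 3.** *We have $\langle Q\rangle=\frac23$. Moreover, $X$ has median $m(w)$ and $\langle|X-m(w)|\rangle=\frac23K(w)$, where*
$$m(w)=\frac{w(2\beta+|w|)}{(\beta-|w|)(\beta+|w|)^2},\qquad K(w)=\frac{2\beta^2+2\beta|w|-w^2}{2(\beta-|w|)(\beta+|w|)^2}. \tag{16}$$
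*The function $K$ increases from $1/\beta$ to $\infty$ on $[0,\beta)$, and $a^*=MK(L)$.*

*Proof.* In (15), $Q=1-\tau^2$, which gives the first claim. For the rest, assume by symmetry that $w\ge0$, and put $\tau_0=\beta/(\beta+w)$. The event $\{s=1,\ \tau<\tau_0\}$ has probability $\frac12$ and carries the largest values of $X$. Hence $m=(1-\tau_0^2)/(\beta-w)$, as stated.

Direct integration gives $\langle X\rangle=4w/(3(\beta^2-w^2))$. Therefore
$$\langle|X-m|\rangle=2\langle X\mathbf 1_{X>m}\rangle-\langle X\rangle=\frac{1-\tau_0^2/3}{\beta-w}-\frac{4w}{3(\beta^2-w^2)}=\frac23K(w).$$
With $\theta=w/\beta$, the derivative of $K$ has the sign of $2\theta+5\theta^2-\theta^3$, which is positive on $(0,1)$. ∎

**Lemma 4.** *Suppose that $\delta\le\delta_0$ and $V>0$ on an interval $I$. Let $h(X,w,t)$ be bounded and Lipschitz for $|X|\le1/(\beta-L_1)$, $|w|\le L_1$ and $t\in I$. Then there is a locally Lipschitz function $\chi$ on $I$ such that*
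$$\chi=O(\delta),\qquad h(X,w,t)+\dot\chi=\langle h\rangle+O(E).$$
*The constants depend additionally on the bound and the Lipschitz constant of $h$.*

*Proof.* Let $s=\operatorname{sgn}\eta$ and $\varphi=z\sqrt{\gamma/(2V)}\in[-1,1]$, so that $X=s(1-\varphi^2)/p_s$. At a zero of $\eta$ we have $\varphi=\pm1$ and $\dot\eta=\gamma z\ne0$, so the zeros are isolated. By (13) and (14),
$$|\dot\gamma|+|\dot w|+|\dot V|/V\le C(1+|b|Q).$$
Together with $\dot z=-sp_s-\alpha\kappa\varepsilon$, this gives
$$\dot\varphi=-sp_s\sqrt{\gamma/(2V)}+O(1+|b|Q). \tag{17}$$
Define
$$\psi_s(\varphi,w,t)=\frac{s}{p_s}\int_0^\varphi\Big[h\Big(\frac{s(1-\tau^2)}{p_s},w,t\Big)-\langle h\rangle\Big]\mathrm d\tau,\qquad \chi=\sqrt{2V/\gamma}\;\psi_s(\varphi,w,t).$$
The functions $\psi_{\pm1}$ are bounded, Lipschitz and odd in $\varphi$, and $\partial_\varphi\psi_{\pm1}$ are continuous. By (15), $\psi_1=\psi_{-1}$ at $\varphi=1$, and hence also at $\varphi=-1$. Thus $\chi$ is continuous across the zeros of $\eta$, and $\chi=O(\sqrt V)=O(\delta)$.

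Between the zeros,
$$\dot\chi=\sqrt{2V/\gamma}\;\frac{s}{p_s}\big(h-\langle h\rangle\big)\dot\varphi+O\big(\sqrt V(1+|b|Q)\big).$$
Substituting (17) completes the proof. ∎

### C. Stability proof

**Theorem 1.** *Let $\beta>L$ and $\alpha>0$, and consider (5) with any plant in $\mathcal P$.*

*(i) Suppose that $a>a^*$, and choose $t_*$ with $\kappa g_0/\rho(t_*)-\ell>a^*$. There are $\delta_*,\nu_*>0$, independent of the plant, such that $t_0\ge t_*$ and $\delta(t_0)\le\delta_*$ imply*
$$\delta(t)\le C\delta(t_0)e^{-\nu_*(t-t_0)}\qquad(t\ge t_0).$$
*Moreover, every solution with $e_1\to0$ satisfies*
$$\limsup_{t\to\infty}\frac{\ln|\eta(t)|}{t}\le-\frac23(a-a^*). \tag{18}$$

*(ii) There are $\rho_*,C_*>0$, depending only on $n,\lambda,\alpha,\beta$ and the constants of the class, with the following property. If*
$$\rho_\infty\le\rho_*\qquad\text{and}\qquad a\ge a^*+C_*\sqrt{\rho_\infty},$$
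*then $e$ and $u-u_d$ converge to zero exponentially from every initial state in the funnel, and (18) holds.*

*Proof.* We first derive a decay estimate for small $\delta$, then deduce (i), and finally use the barrier to obtain (ii).

**Step 1.** Let $a_0>0$, and consider an interval on which $\delta\le\delta_0$, $V>0$ and $b\ge a_0$. Put
$$W_0=\ln V+\int_0^wm(\tau)\,\mathrm d\tau-\tfrac13\ln g_d.$$
By (14),
$$\dot W_0=\mu(\tfrac23-Q)-\dot w\,(X-m(w))-bQ+O(E). \tag{19}$$
Since $|\dot w|\le M+CE$, we obtain $\dot W_0\le h-(b-a_0)Q+CE$, where
$$h=\mu(t)(\tfrac23-Q)+M|X-m(w)|-a_0Q.$$
Lemma 3 and the first bound in (10) give
$$\langle h\rangle=\tfrac23(MK(w)-a_0)\le-\tfrac23(a_0-a^*)+C\delta.$$
Let $W=W_0+\chi$, with $\chi$ from Lemma 4. Then $W-\ln V$ is bounded. Using $E\le\delta(1+a_0)+\delta(b-a_0)Q$, we find
$$\dot W\le-\tfrac23(a_0-a^*)+C\delta-(1-C\delta)(b-a_0)Q. \tag{20}$$
These constants depend additionally on an upper bound for $a_0$. They do not involve an upper bound for $b$, which can be large near the barrier.

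Now let $\nu\in(0,1]$, and suppose that on some interval
$$\kappa g_0/\rho(t)-\ell\ge a^*+\nu,\qquad \delta\le c_0\nu. \tag{21}$$
Take $a_0=a^*+\nu/2$. If $c_0\in(0,\delta_0]$ is small enough, independently of $\nu$, $\kappa$ and $\rho$, then (10) gives $b\ge a_0$ and (20) gives $\dot W\le-\nu/4$. Hence, for $t_1\le t$ in this interval,
$$V(t)\le CV(t_1)e^{-\nu(t-t_1)/4}. \tag{22}$$
This also holds if $V\equiv0$.

**Step 2.** Let $\nu=\min\{1,\kappa g_0/\rho(t_*)-\ell-a^*\}$. The first inequality in (21) holds for all $t\ge t_*$. As long as the second holds, (22) and the stability of $A$ give $\delta(t)\le C\delta(t_0)e^{-\nu_*(t-t_0)}$, with $\nu_*=\min\{\nu,\lambda\}/8$. If $C\delta(t_0)<c_0\nu$, the second inequality therefore persists for all time. This proves the first claim in (i).

If $e_1\to0$, then $\delta\to0$ by Lemma 1, and $\liminf b\ge a$ by (10). For each $a_0\in(a^*,a)$, either $V$ eventually vanishes or (20) gives $\dot W\le-\frac23(a_0-a^*)+o(1)$. Letting $a_0\uparrow a$ proves (18).

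**Step 3.** By Lemma 1 and (4), every solution eventually satisfies $|\eta|\le2\rho_\infty$ and $\|\zeta\|\le C\rho_\infty$. Whenever Lemma 2 applies, it follows that eventually $\delta\le C_1\sqrt{\rho_\infty}$, where $C_1$ is independent of $\kappa$, $\rho$ and the solution.

Set $C_*=2C_1/c_0$ and $\nu=\frac12C_*\sqrt{\rho_\infty}$. The hypothesis reads $a\ge a^*+2\nu$, so the first inequality in (21) holds for large $t$. By (10), $b\ge\nu-C\rho_\infty$ for large $t$.

Choose $\rho_*$ so small that $\rho_\infty\le\rho_*$ implies $\nu\le1$, $\nu\ge C\rho_\infty$ and $(C+2)\rho_\infty\le\delta_0$. Lemma 2 then applies and gives $\delta\le c_0\nu$ for large $t$. By (22), $\eta$ and $z$ decay exponentially. So do $\zeta$, $e$ and
$$u-u_d=z-\kappa\varepsilon+U(\zeta,0,t)-U(0,0,t).$$
Finally, (18) follows from (i). ∎

**Remark 1.** For fixed $\kappa$, we have $a\to\infty$ as $\rho_\infty\to0$. Thus any gains with $\beta>L$ give global tracking in a sufficiently narrow funnel, and neither (1) nor a large proportional gain is needed. Only the final width must be small. The initial width is arbitrary, and $\rho_*$ does not depend on the initial state. The margin in (ii) matters when $\kappa$ is of the order of $\rho_\infty$.

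### D. Sharpness of the threshold

The next result shows that a disturbance can nearly attain the bound used in Step 1. It does so by taking $\dot w$ close to $-M$ when $X$ is above its median, and close to $M$ otherwise.

**Theorem 2.** *Fix any positive gains, any funnel, any initial time $t_0$ and initial state in the funnel, and any $z_0\ne0$.*

*(i) If $a<a^*$, in particular if $\beta\le L$, there is a plant in $\mathcal P$ with a solution from this state for which $e_1\not\to0$.*

*(ii) If $a>a^*$, then for each $\nu>0$ there is a plant in $\mathcal P$ with a solution from this state for which*
$$\limsup_{t\to\infty}\frac{\ln|\eta(t)|}{t}\ge-\frac23(a-a^*)-\nu.$$

*In both cases the plant is linear, with constant coefficients and a bounded additive disturbance, and $z(t_0)=z_0$.*

Taking $e(t_0)=0$ and $z_0$ small shows that the uniform local stability of Theorem 1(i) fails for $a<a^*$. Under the conditions of Theorem 1(ii), part (ii) shows that the worst-case rate is exactly $\frac23(a-a^*)$.

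*Proof.* We generate the disturbance by feedback and then regard it as a fixed function of time. Choose $0<L'<L''<\min\{L,\beta\}$ and $0<M'<M$. Then choose $\Delta\in(0,1)$ with
$$L'+\Delta\le L'',\qquad M'(1+\Delta)+3\Delta\le M.$$

**Step 1.** We construct a locally Lipschitz function $\omega(X,w)$ on $\mathbb R\times(-\beta,\beta)$ such that, for $|w|\le L''$,
$$|\omega|\le1+\Delta,\qquad \langle\omega\rangle=0,\qquad -\langle\omega X\rangle\ge\tfrac23K(w)-\Delta. \tag{23}$$
Let $S=\operatorname{sgn}(X-m(w))$ and $S_j=\operatorname{sat}(j(X-m(w)))$. The averages $\langle|S-S_j|\rangle=\langle1-|S_j|\rangle$ are continuous in $w$ and decrease to zero. By Dini's theorem, the convergence is uniform for $|w|\le L''$. Lemma 3 gives $\langle S\rangle=0$ and $\langle SX\rangle=\frac23K(w)$. Hence $\omega=\langle S_j\rangle-S_j$ satisfies (23) for large $j$.

Next, choose a smooth periodic function $R$ with $|\dot R|\le L'$ and $|\ddot R|\le\Delta$, such that $|\dot R|=L'$ on at least a fraction $1-\Delta$ of each period. A rounded triangular wave of long period has these properties. Finally, let $\Gamma:\mathbb R^2\to[0,1]$ be smooth, equal to $1$ near the origin, and equal to $0$ for $\|v\|\ge\Delta$.

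**Step 2.** Take
$$g=g_0,\qquad f=y_d^{(n)}-\Lambda+\ell\eta+g_0q(t).$$
Then $U=-q-\ell\eta/g_0$, $z=q-\sigma$, $w=\dot q$ and $\mu=0$. Generate $q=q_0+R+v_1$ by
$$\dot v_1=v_2,\qquad \dot v_2=-v_1-v_2+M'\Gamma(v)\,\omega(X,w),\qquad v(t_0)=0, \tag{24}$$
where $w=\dot R+v_2$ and the constant $q_0$ is chosen so that $z(t_0)=z_0$.

The combined system has a maximal Filippov solution in the open set where $|\eta|<\rho$, $|w|<\beta$ and $(\eta,z)\ne0$. For $\|v\|\ge\Delta$ we have $\frac{\mathrm d}{\mathrm dt}\|v\|^2=-2v_2^2$, so $\|v\|\le\Delta$ throughout. It follows that $q$ is bounded, $|\dot q|\le L''$ and $|\ddot q|\le M$.

For this plant, the boundedness argument of Lemma 1 needs only a bound on $q$, so it applies here. By (12), $|\dot V|$ is then at most a constant multiple of $V$, and $V$ cannot reach zero in finite time. The solution is therefore global, with $V>0$.

The right-hand side of (24) is continuous along this solution, so $q\in C^2$. Since $|\dot q(t_0)|<L''$, we can extend $q$ to $[0,t_0]$ with the same derivative bounds. With this fixed function $q$, the plant belongs to $\mathcal P$, and even to the class with $L''$ in place of $L$. As $L''<\beta$, Sections IV-A and IV-B apply to it.

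**Step 3.** Suppose that $e_1\to0$. Then $\delta\to0$, $b\to a$ and $E\to0$. Apply Lemma 4 to $h=\Gamma(v(t))\,\omega(X,w)$, which is Lipschitz and has zero average. We obtain $\chi\to0$ and $h+\dot\chi=o(1)$.

The pair $(v_1,v_2+M'\chi)$ thus solves a Hurwitz linear system whose forcing tends to zero. Hence $v\to0$. In particular, $\Gamma(v)=1$ for large $t$, and
$$w=\dot R+o(1),\qquad \dot w=\ddot R+M'\omega+o(1).$$

Now apply Lemma 4 to $h=-M'\omega X-aQ$, with corrector $\tilde\chi$. By (14) and (23),
$$\tfrac{\mathrm d}{\mathrm dt}(\ln V+\tilde\chi)\ge\tfrac23\big(M'K(\dot R)-a\big)-C'\Delta-o(1),$$
where $C'=M+1/(\beta-L'')$ is independent of $\Delta$. Integration gives
$$\liminf_{t\to\infty}\frac{\ln V}{t}\ge\tfrac23\big((1-\Delta)M'K(L')-a\big)-C'\Delta. \tag{25}$$
As $M'\uparrow M$ and $L'\uparrow\min\{L,\beta\}$, we have $M'K(L')\to a^*$.

If $a<a^*$, choose $L'$ and $M'$, then $L''$, and then $\Delta$, so that the right-hand side of (25) is positive. This contradicts $V\to0$ and proves (i).

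If $a>a^*$, choose them so that the right-hand side is at least $-\frac23(a-a^*)-\nu$. By Lemma 2, $z$ has arbitrarily large zeros, and $V\le2\beta|\eta|$ at these times. This proves (ii) when $e_1\to0$. Otherwise $\eta\not\to0$, and (ii) is immediate. ∎

**Remark 2.** The number $a^*$ is also the threshold for uniform local stability of the classical RISE law, in which $\varepsilon=\eta/\rho$ with constant $\rho$. For that law, (10) remains valid and $b$ is bounded in the tube, so the local estimate of Theorem 1(i) is unchanged. In the proof of Theorem 2, linear growth replaces Lemma 1 in showing that the solution is global with $V>0$. Step 3 then rules out $\delta\to0$ when $a<a^*$. The role of the barrier is to make the local result global.

### E. Plants with one more derivative

Let $\mathcal P'\subset\mathcal P$ consist of the plants for which $\partial_t^2U$ is $D$-Lipschitz in $(\zeta,\eta,t)$ on the tube. Define the damping along the reference by
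$$a_d(t)=g_d(t)\big(\kappa/\rho(t)+\partial_\eta U(0,0,t)\big).$$
This function is bounded and Lipschitz, and $\liminf a_d\ge a$.

**Theorem 3.** *Let $\beta>L$. For the class $\mathcal P'$, Theorem 1 holds with $a^*$ replaced by $0$. Moreover, if $a>0$, every solution with $e_1\to0$ either has $\eta=0$ for all large $t$, or satisfies*
$$|\eta|+\dot\eta^2\asymp\exp\Big(-\frac23\int_0^ta_d\Big),\qquad N(t)\asymp\exp\Big(\frac13\int_0^ta_d\Big), \tag{26}$$
*and $\dot u=-\beta\operatorname{sgn}\eta+o(1)$. Here $N(t)$ counts the sign changes of $\eta$ between a fixed, sufficiently large time and $t$.*

*Proof.* In $\mathcal P'$, (13) becomes $\dot w=-\ddot u_d(t)+O(E)$, and $\ddot u_d$ is Lipschitz. In $W_0$, replace the median $m(w)$ by the mean $\langle X\rangle$. Apply Lemma 4 to
$$h=\mu(t)(\tfrac23-Q)+\ddot u_d(t)\big(X-\langle X\rangle\big)-a_0Q,$$
whose average is $-\frac23a_0$. The calculation in (19) gives
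$$\dot W=-\tfrac23a_0-(b-a_0)Q+O(E). \tag{27}$$
For $b\ge a_0$, this implies (20) with $a^*=0$. The rest of the proof of Theorem 1 is unchanged.

Now let $a>0$ and $e_1\to0$. By Lemma 1 and the result just proved, $\delta$ decays exponentially. Suppose that $V$ does not eventually vanish, so that $V>0$ for all large $t$. From here on, constants may depend on the solution and on $\kappa$ and $\rho$.

Identity (27) remains valid with the Lipschitz function $a_d(t)$ in place of $a_0$. Since $b-a_d$ and $E$ are $O(\delta)$, they are integrable, and $W+\frac23\int_0^ta_d$ converges. As $V\asymp|\eta|+\dot\eta^2$ by (9), the first relation in (26) follows.

By (17), $|\dot\varphi|\asymp V^{-1/2}$, and for large $t$ the variable $\varphi$ moves monotonically from $\pm1$ to $\mp1$ between consecutive zeros of $\eta$. Hence
$$2N(t)=\int^t|\dot\varphi|+O(1)\asymp\int^tV^{-1/2}.$$
Since $a_d$ eventually lies between two positive constants, this gives the second relation. The formula for $\dot u$ follows from (5), because $\varepsilon\to0$ and $\dot\varepsilon\to0$. ∎

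**Remark 3.** Although the input is continuous, along these solutions its total variation up to time $t$ is asymptotic to $\beta t$. The envelope of $\eta$ is of order $N(t)^{-2}$.

## V. Examples

*An explicit oscillation.* For an integrator under the classical law, the limiting case $\alpha=0$ gives
$$\ddot\eta+a\dot\eta+\beta\operatorname{sgn}\eta=w.$$
Every nonzero periodic solution of $\ddot\eta=-\beta\operatorname{sgn}\eta$ solves this equation with $w=a\dot\eta$. Then $|\dot w|=a\beta$ a.e., while $\sup|w|$ can be arbitrarily small. Oscillations are thus sustained at $a=M/\beta$, which is the limit of (2) as $L\to0$.

*Ship steering.* The example of [4] has $n=2$ and
$$f=-(x_2+0.3x_2^3)/21,\qquad g=0.23/21,\qquad y_d=0.3491\sin(0.1256t),$$
with $\lambda=0.6$, $\kappa=21$, $\alpha=5$, $\beta=20$ and $\rho_\infty=0.1$. The ideal input is $u_d=(21\ddot y_d+\dot y_d+0.3\dot y_d^3)/0.23$. On a thin tube we may take $L=0.068$, $M=0.0086$ and $\ell=0.6-1/21$, which gives $a\approx1.75$.

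The inequality $a>a^*$ already holds for $\beta=0.07$, so this gain suffices for local stability once the funnel has contracted. We do not claim that $\rho_\infty=0.1$ is below $\rho_*$. The plant also satisfies the hypotheses of Theorem 3, with $a_d\approx1.75$ for large $t$. Along a convergent solution for which $\eta$ does not eventually vanish, the number of switchings doubles, in the long run, about every $1.2$ s. These figures are evaluations of the formulas above, not simulation results.

## VI. Conclusion and Future Work

For single-input plants with the derivative bounds of Assumption 2, the closed-form damping $a^*$ separates uniform local stability of RISE tracking from failure. In a sufficiently narrow funnel, the same threshold governs global convergence, up to a margin of order $\sqrt{\rho_\infty}$. We have not evaluated $\rho_*$ and $C_*$, and the case $a=a^*$ is not decided. It also remains open whether, for a disturbed integrator, $a>a^*$ gives global convergence in funnels of every width.
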